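# WGAN with an Infinitely Wide Generator Is Either Optimal or Constant at Every Stationary Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The generator loss of a Wasserstein GAN is non-convex, so gradient methods may stall at spurious stationary points. No, Yoon, Kwon, and Ryu (2021) excluded such points for an infinitely wide generator, provided that the 2-layer discriminator is no wider than the data dimension or that the generator's range contains an open ball. We show that, with random tanh or sigmoid discriminator features of any number and depth, every spurious stationary point is a constant generator. This exception is unavoidable, but with Gaussian noise any fixed nonzero linear skip connection removes it. At finite generator width $N_g$, we show that spurious stationary points in a ball of radius $N_g^{\gamma}$ have output variance at most $\exp(-N_g^{3\gamma})$, for an explicit $\gamma>0$. With a skip connection, this ball contains none.

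## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) fits a generator by playing it against a discriminator. Even when the discriminator is optimized exactly, the generator faces a non-convex loss. A basic question is which stationary points of this loss are *spurious*, meaning that they are not global minima.

No et al. (2021) studied this question for a regularized Wasserstein GAN (WGAN) (Arjovsky et al., 2017) with data in $\mathbb R^n$, latent vectors in $\mathbb R^k$, and a 2-layer discriminator with $N_d$ random features. For an infinitely wide generator, they showed that no stationary point is spurious if $N_d\le n$ (their Theorem 4). For $N_d>n$ and tanh or sigmoid features, they showed that a stationary point is optimal if the generator's range contains an open ball (their Theorem 6). Both hypotheses are restrictive. When $N_d\le n$, a point mass already matches all feature means of the data. When $k<n$, as is usual in applications, no locally Lipschitz generator has an open ball in its range.

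We determine the spurious stationary points for all $N_d$, $k$, and $n$. A stationary generator that outputs at least two different points is globally optimal. In particular, there is no spurious stationary generator whose range is a curve or a surface.

### 1.1 Prior work

Global guarantees for GAN training are known for one-layer generators (Lei et al., 2020), for wide generators facing a linear discriminator (Balaji et al., 2021), and for mixed strategies (Domingo-Enrich et al., 2020). The closest work to ours is No et al. (2021). Besides the results above, they treat a wide finite generator within a fixed $\ell^1$ ball, again for $N_d\le n$ (their Theorem 8). We know of no later work that removes their hypotheses.

The loss considered here is a squared maximum mean discrepancy (MMD) with a finite-rank kernel. Alon et al. (2021) analyze MMD landscapes for several Gaussian models. Logarajah et al. (2026) do so for weighted particles on the line.

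Our proof concerns the critical points of a network as a function of its input. Kuehn and Kuntz (2024) show that networks without a bottleneck are Morse functions for almost all weights, including the output weights. This does not suffice here, because the output weights at a stationary point depend on that point and need not be generic. We need a statement about *every* output weight vector. For Gaussian mixtures with arbitrary positive weights, finiteness of the critical set was recently proved using Ax's transcendence theorem (Wang, 2026; Okuno, 2026; Améndola and Rodriguez, 2026). Our combinations are signed, and our argument uses no transcendence theory.

### 1.2 Contribution

Theorem 4 replaces the open-ball hypothesis of No et al. by the hypothesis that the generator is not constant, and it allows deep discriminators. Proposition 5 shows that this is sharp. In their model with $N_d>n$, every target other than a point mass almost surely has a constant spurious stationary point.

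At finite width, Theorem 6 shows that for $N_d\le n$ a generator of width $n$ already has no spurious stationary points anywhere in parameter space. Theorem 9 treats discriminators of any size in a ball of polynomially growing radius.

The main new step is Lemma 2, which combines the randomness of the biases with the fact that $\sigma'$ is a quadratic polynomial in $\sigma$. The reduction of stationarity to a pointwise equation by universal approximation is due to No et al., as is the plan of proving a finite-width analogue of that reduction. We also use the parametric form of Sard's theorem and Whitney's dimension count (see Guillemin and Pollack, 1974), the norming-set method (Jetter et al., 1999), and a theorem of Miller (1994).

## 2 Problem setup

Let $X\in\mathbb R^n$ have an arbitrary target distribution $P_X$, and let $Z\in\mathbb R^k$ be the latent vector. Unmarked norms are Euclidean norms or the corresponding operator norms.

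> **(AL)** The support of $Z$ is connected.

### 2.1 Generator class

Let $p=n(k+1)$. For $\kappa=(\kappa_w,\kappa_b)\in\mathbb R^{n\times k}\times\mathbb R^n=\mathbb R^p$, put $\phi(z;\kappa)=\sigma_{\mathrm g}(\kappa_wz+\kappa_b)$, with the activation applied entrywise.

> **(AG)** The function $\sigma_{\mathrm g}$ is continuous and has finite limits $\sigma_{\mathrm g}(-\infty)<\sigma_{\mathrm g}(+\infty)$.

Fix an untrained matrix $S\in\mathbb R^{n\times k}$, the *skip connection*. The model of No et al. has $S=0$. An infinite-width generator is parametrized by a finite signed measure $\theta$ on $\mathbb R^p$, and a finite-width generator by a vector $\theta\in\mathbb R^{N_g}$:

$$
g_\theta(z)=Sz+\int\phi(z;\kappa)\,d\theta(\kappa),
\qquad
g_\theta(z)=Sz+\sum_{i=1}^{N_g}\theta_i\,\phi(z;\kappa_i).
$$

Both are continuous in $z$. We call $g_\theta$ *collapsed* if $g_\theta(Z)$ is almost surely constant. The following is a version of Lemma 2 of No et al.

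**Lemma 1.** *Assume (AG). If $u:\mathbb R^k\to\mathbb R^n$ is bounded and measurable and $\mathbb E[u(Z)^\top\phi(Z;\kappa)]=0$ for all $\kappa$, then $u(Z)=0$ almost surely.*

*Proof.* Varying only the $l$-th row of $\kappa$ shows that $\mathbb E[u_l(Z)\sigma_{\mathrm g}(w^\top Z+b)]$ does not depend on $(w,b)$. Taking $w=0$ gives $\mathbb E[u_l(Z)]=0$, so the common value is zero. By Hornik (1991, Theorem 5), if $\sigma_{\mathrm g}$ is bounded and nonconstant, a finite signed measure on $\mathbb R^k$ that annihilates every $\sigma_{\mathrm g}(w^\top z+b)$ is zero. Apply this to $u_l\,dP_Z$. ∎

### 2.2 Discriminator class

The discriminator has $q\ge1$ fixed hidden layers of widths $n_1,\dots,n_q$. Set $n_0=n$ and $N_d=n_q$, and define

$$
h^0(x)=x,\qquad h^\ell=\sigma(A_\ell h^{\ell-1}+b^\ell),\qquad \Psi=h^q,\qquad f_\eta=\eta^\top\Psi .
$$

Only $\eta\in\mathbb R^{N_d}$ is trained.

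> **(AD)** The activation $\sigma$ is tanh or the sigmoid. The entries of $(A_\ell,b^\ell)_{\ell\le q}$ are random and have a joint density. For $1\le\ell<q$, we have $n_\ell\ge\min\{n_{\ell-1},2n+1\}$.

The width condition keeps the early layers from discarding information, and it places no restriction on $N_d$. It is vacuous for the 2-layer discriminator, $q=1$, whose features we write as $\psi_j(x)=\sigma(a_j^\top x+b_j)$.

### 2.3 Adversarial training

The minimax loss is

$$
L(\theta,\eta)=\mathbb E f_\eta(X)-\mathbb E f_\eta(g_\theta(Z))-\tfrac12\|\eta\|^2 .
$$

Its maximizer in $\eta$ is the residual $r(\theta)=\mathbb E\Psi(X)-\mathbb E\Psi(g_\theta(Z))$, and its maximum is $J(\theta)=\frac12\|r(\theta)\|^2$. No et al. observe that their stochastic ascent-descent scheme for $L$ is stochastic gradient descent on $J$.

We call $\theta$ *stationary* if every directional derivative of $J$ vanishes at $\theta$. Since $D\Psi$ and $\phi$ are bounded, we may differentiate under the expectation. Stationarity is therefore equivalent to

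$$
\mathbb E\big[\nabla f_{r(\theta)}(g_\theta(Z))^\top\phi(Z;\kappa)\big]=0, \tag{1}
$$

for all $\kappa\in\mathbb R^p$ at infinite width, and for $\kappa=\kappa_1,\dots,\kappa_{N_g}$ at finite width.

## 3 Infinite-width generator

### 3.1 Discriminator of any size

A *critical level* of a smooth function $f$ is a set of the form $\{x:\nabla f(x)=0,\ f(x)=c\}$. Since $\nabla f_\eta(x)=D\Psi(x)^\top\eta$, the following condition limits how many of the kernels of $D\Psi(x)^\top$ can share a vector.

> **(Jacobian kernel level condition)** There is $M<\infty$ such that, for every $\eta\ne0$, every critical level of $f_\eta$ has at most $M$ points.

No et al. use the weaker condition that $\nabla f_\eta$ does not vanish on a whole open ball, which follows from linear independence and analyticity. Those properties do not give our condition. For example,

$$
\tanh(x_1+x_2)+\tanh(x_1-x_2)-2\tanh(x_1)
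$$

is critical along the entire line $x_2=0$. Random biases rule out such coincidences for all $\eta$ at once.

**Lemma 2.** *Let $\sigma$ be tanh or the sigmoid, and let $v_1,\dots,v_N:\mathbb R^n\to\mathbb R$ be $C^\infty$. For Lebesgue-almost every $b\in\mathbb R^N$, the following holds. For every $\eta\ne0$, with support $I$, the vector $(v_j(x))_{j\in I}$ takes at most $2^N$ values on each critical level of $f=\sum_j\eta_j\sigma(v_j+b_j)$.*

*Proof.* There are finitely many supports, and units outside the support can be discarded. It therefore suffices to treat vectors $\eta$ with no zero entry. Put $m=2^N+1$ and define

$$
H(b,w)=\sum_{i=1}^m\lambda_i\Big(\sum_{j=1}^N\eta_j\sigma(v_j(x_i)+b_j)-c\Big),
\qquad w=(\lambda,\eta,c,x_1,\dots,x_m).
$$

The set $\Sigma=\{H=0,\ \nabla_bH\ne0\}$ is a smooth hypersurface. At a point of $\Sigma$ where $\nabla_wH=0$, every tangent vector $(\dot b,\dot w)$ satisfies $\nabla_bH^\top\dot b=0$. Such a point is therefore critical for the projection $(b,w)\mapsto b$ restricted to $\Sigma$. By Sard's theorem, almost every $b$ satisfies

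$$
\text{for all }w:\qquad H(b,w)=0\ \text{ and }\ \nabla_wH(b,w)=0\quad\Longrightarrow\quad\nabla_bH(b,w)=0. \tag{2}
$$

Fix such a $b$. Suppose that $x_1,\dots,x_m$ lie in the critical level of $f$ with value $c$, and that the vectors $(v_j(x_i))_{j\le N}$ are distinct. Define

$$
s_j=\big(\sigma(v_j(x_i)+b_j)\big)_{i\le m}\in\mathbb R^m,
\qquad V=\operatorname{span}\{\mathbf 1,s_1,\dots,s_N\}.
$$

Products of vectors in $\mathbb R^m$ are taken entrywise. For any $\lambda\perp V$, we have $H=0$ and

$$
\partial_{\lambda_i}H=f(x_i)-c=0,\quad
\nabla_{x_i}H=\lambda_i\nabla f(x_i)=0,\quad
\partial_{\eta_j}H=\lambda^\top s_j=0,\quad
\partial_cH=-\lambda^\top\mathbf 1=0.
$$

So (2) applies. Since $\sigma'$ equals $1-\sigma^2$ or $\sigma-\sigma^2$, it gives

$$
0=\partial_{b_j}H=-\eta_j\,\lambda^\top s_j^2 .
$$

This holds for every $\lambda\perp V$, and hence $s_j^2\in V$ for every $j$.

It follows that any monomial in $s_1,\dots,s_N$ containing a square is a linear combination of monomials of lower degree. The algebra generated by $\mathbf 1,s_1,\dots,s_N$ is thus spanned by the $2^N$ square-free monomials. On the other hand, $\sigma$ is injective, so the $m$ points $((s_1)_i,\dots,(s_N)_i)$ are distinct. By polynomial interpolation, the algebra is all of $\mathbb R^m$. This contradicts $m>2^N$. ∎

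**Lemma 3.** *Under (AD), the (Jacobian kernel level condition) holds with probability $1$, with $M=2^{n_1+\dots+n_q}$.*

*Proof outline.* Let $q=1$. If $f_\eta$ has a critical point, then the vectors $a_j$ with $\eta_j\ne0$ are linearly dependent. Being in general position, they span $\mathbb R^n$. The numbers $a_j^\top x$ then determine $x$, and Lemma 2 gives the bound. Deeper networks are handled one layer at a time. The full proof is in Appendix A.1.

These lemmas yield our main result.

**Theorem 4.** *Assume (AL), (AG), and (AD), and let the generator have infinite width. With probability $1$, the following holds for all targets $P_X$ simultaneously: at every stationary point $\theta$, either $J(\theta)=0$ or $g_\theta$ is collapsed.*

*In particular, if $SZ$ has unbounded support, as it does for standard Gaussian $Z$ and any $S\ne0$, then every stationary point has $J(\theta)=0$.*

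*Proof.* Work on the event of Lemma 3, which does not involve $P_X$. Let $\theta$ be stationary with $r=r(\theta)\ne0$. By (1) and Lemma 1, $\nabla f_r(g_\theta(Z))=0$ almost surely. By continuity, $\nabla f_r$ vanishes on $K=g_\theta(\operatorname{supp}Z)$, which is connected by (AL).

The set $f_r(K)$ is an interval consisting of critical values of a $C^\infty$ function. By Sard's theorem, it is a single point. So $K$ lies in one critical level of $f_r$ and is finite. A finite connected set is a single point, so $g_\theta$ is collapsed.

For the last claim, $g_\theta(z)-Sz$ is bounded, so $g_\theta(Z)$ cannot be constant when $SZ$ is unbounded. ∎

Thus $J$ has no stationary value strictly between $0$ and $\inf_x\frac12\|\mathbb E\Psi(X)-\Psi(x)\|^2$, the best loss of a point mass. Also, (AL) is preserved when $Z$ is passed through a continuous map. The theorem therefore applies to deep generators whose last hidden layer is infinitely wide.

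### 3.2 Collapsed stationary points $(N_d>n)$

By (1) and Lemma 1, a generator collapsed to $x$ is stationary exactly when

$$
D\Psi(x)^\top\big(\mathbb E\Psi(X)-\Psi(x)\big)=0. \tag{3}
$$

Together with Theorem 4, this finite-dimensional equation describes all stationary points with $J>0$. Such points do exist.

**Proposition 5.** *Assume (AG) and (AD), with $q=1$, $S=0$, and $N_d>n$. Suppose that $Z$ has no atoms, and fix a target $P_X$ that is not a point mass. With probability $1$, there is a collapsed stationary point $\theta$ with $J(\theta)>0=\inf J$.*

The proof is in Appendix A.2.

## 4 Finite-width generator

### 4.1 Small discriminator $(N_d\le n)$

Theorem 8 of No et al. assumes that the first $n$ generator features are constants spanning $\mathbb R^n$, which amounts to a trainable output bias. This assumption alone gives their conclusion, with no need for large width or a bound on $\theta$.

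**Theorem 6.** *Assume (AG) and (AD), with $q=1$ and $N_d\le n$. Suppose that the span of the generator features contains all constant maps. With probability $1$, every stationary point $\theta\in\mathbb R^{N_g}$ has $J(\theta)=0$.*

*Proof.* Taking linear combinations of (1) that produce the constant maps, we get

$$
\sum_{j=1}^{N_d}r_j(\theta)\,\mathbb E\big[\sigma'(a_j^\top g_\theta(Z)+b_j)\big]\,a_j=0 .
$$

The $a_j$ are linearly independent with probability $1$, and each expectation is positive. Hence $r(\theta)=0$. ∎

This proof works for every bounded activation with a bounded positive derivative, and so for all activations that No et al. allow.

### 4.2 Discriminator of any size

For general discriminators, we specialize the generator as follows.

> **(AF)** The latent vector is standard Gaussian, and $\sigma_{\mathrm g}$ is tanh or the sigmoid. The parameters $\kappa_1,\dots,\kappa_n$ are fixed and give constant features spanning $\mathbb R^n$. The parameters $\kappa_{n+1},\kappa_{n+2},\dots$ are IID, with a continuous positive density and finite moments of all orders.

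For instance, the $\kappa_i$ with $i>n$ may be Gaussian. Throughout, write

$$
\gamma=\frac1{80p},\qquad \nu=N_g^{\gamma}.
$$

We need quantitative forms of both ingredients of Theorem 4. The first says that $f_\eta$ cannot be nearly critical and nearly constant on a connected set of appreciable size. Write $\operatorname{osc}_Kf=\max_Kf-\min_Kf$.

**Lemma 7.** *Fix a tanh or sigmoid discriminator satisfying the (Jacobian kernel level condition). There are $c,\beta>0$ such that*

$$
\max_K\|\nabla f_\eta\|+\operatorname{osc}_Kf_\eta\ \ge\ c\,(\delta e^{-R})^\beta
$$

*for all unit vectors $\eta$, all $R\ge0$ and $\delta\in(0,1]$, and all compact connected sets $K\subset[-R,R]^n$ of diameter at least $\delta$.*

The proof is in Appendix A.3. The second ingredient replaces Lemma 1.

> **(Finite dual approximation property)** Let $u:\mathbb R^k\to\mathbb R^n$ be smooth, with $\sup_z\|\partial_{z_i}^ju(z)\|\le j!\,\nu^{2j}$ for all $i\le k$ and $j\ge0$. If $\mathbb E[u(Z)^\top\phi(Z;\kappa)]=0$ for $\kappa=\kappa_1,\dots,\kappa_{N_g}$, then $\|u(z)\|\le e^{-\nu^4}$ whenever $\|z\|\le\nu^2$.

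**Lemma 8.** *Under (AF), with probability $1$ the (Finite dual approximation property) holds for all sufficiently large $N_g$.*

*Proof outline.* The sampled parameters form a fine net of a small cube around $\kappa=0$. Expanding $\sigma_{\mathrm g}$ there shows that the low-order Hermite coefficients of $u$ are tiny. The derivative bounds control the remaining coefficients. The full proof is in Appendix A.4.

Combining the two lemmas gives the finite-width counterpart of Theorem 4.

**Theorem 9.** *Assume (AF) and (AD). With probability $1$, there is $N_0$ such that the following holds for all $N_g\ge N_0$, all targets $P_X$, and all stationary points $\theta$ with $\|\theta\|_1\le N_g^{\gamma}$.*

1. *If $S\ne0$, then $J(\theta)=0$.*
2. *If $S=0$, then either $J(\theta)=0$ or $\mathbb E\|g_\theta(Z)-\mathbb Eg_\theta(Z)\|^2\le\exp(-N_g^{3\gamma})$.*

*Proof.* Work on the events of Lemmas 3 and 8. The moment assumption gives $\sum_i\Pr(\|\kappa_i\|>i^{\gamma/2})<\infty$. By the Borel–Cantelli lemma, we may also assume that $\Lambda=\max_{i\le N_g}\|\kappa_i\|=o(\nu)$. All estimates below hold for large $N_g$, uniformly in $\theta$ and $P_X$.

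Let $\theta$ be stationary with $\|\theta\|_1\le\nu$ and $r(\theta)\ne0$. Put $\eta=r(\theta)/\|r(\theta)\|$.

Both activations are holomorphic near the strip $|\operatorname{Im}t|\le1$. On this strip, they and their first derivatives are bounded by a constant $C_0$. They are real on the real axis, so they increase the modulus of the imaginary part by a factor of at most $C_0$. Going layer by layer, we obtain $\tau,C_1>0$, depending only on the discriminator's hidden layers, such that $\nabla f_\eta$ extends holomorphically to $\{\|\operatorname{Im}x\|<\tau\}$ with norm at most $C_1$.

Similarly, $g_\theta$ is Lipschitz with constant $\|S\|+C_0\Lambda\nu=o(\nu^2)$ on the tube $\{\|\operatorname{Im}z\|\le\nu^{-2}\}$. It is holomorphic near this tube and maps it into $\{\|\operatorname{Im}x\|<\tau\}$. By Cauchy's estimates, $u=C_1^{-1}\nabla f_\eta\circ g_\theta$ satisfies the derivative bounds of the (Finite dual approximation property). By (1), it also satisfies the orthogonality conditions.

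Let $K=g_\theta(\{z\in\mathbb R^k:\|z\|\le\nu^2\})$. Then $\|\nabla f_\eta\|\le C_1e^{-\nu^4}$ on $K$. Integrating the derivative of $f_\eta\circ g_\theta$ along segments in the latent ball gives

$$
\max_K\|\nabla f_\eta\|+\operatorname{osc}_Kf_\eta\le C_1(1+2\nu^4)e^{-\nu^4}.
$$

The set $K$ is compact and connected, and it lies in $[-R,R]^n$ with $R=\|S\|\nu^2+\nu$. If its diameter were at least $e^{-\nu^3}$, Lemma 7 would bound the left side below by $c\,e^{-\beta(\nu^3+R)}$, which is impossible for large $\nu$. Hence

$$
\operatorname{diam}K<e^{-\nu^3}. \tag{4}
$$

If $S\ne0$, the bound $\|g_\theta(z)-Sz\|\le\sqrt n\,\nu$ gives $\operatorname{diam}K\ge2\|S\|\nu^2-2\sqrt n\,\nu$. This contradicts (4) and proves the first claim.

If $S=0$, then (4) and $\Pr(\|Z\|>\nu^2)\le2^{k/2}e^{-\nu^4/4}$ give

$$
\mathbb E\|g_\theta(Z)-g_\theta(0)\|^2\le e^{-2\nu^3}+4n\nu^2\,2^{k/2}e^{-\nu^4/4}\le e^{-\nu^3}.
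$$

The variance is at most the left side, which proves the second claim. ∎

The proof uses only that $\eta$ is a unit vector with $Dr(\theta)^\top\eta=0$. For $S\ne0$, the Jacobian $Dr$ therefore has full row rank throughout the ball. By compactness, $\|\nabla J\|^2\ge\mu J$ there for some $\mu>0$, which may depend on $N_g$. Gradient flow thus reduces $J$ exponentially for as long as it stays in the ball.

For $S=0$, the variance bound cannot be improved to exact collapse.

**Proposition 10.** *Assume (AF) and (AD), with $q=1$, $S=0$, and $N_d\ge n+2$. With probability $1$, there is $C<\infty$ such that, for every $N_g>n$, some target has a stationary point $\theta$ with $\|\theta\|_1\le C$, $J(\theta)>0$, and $g_\theta$ not collapsed.*

The proof is in Appendix A.5.

## 5 Conclusion

With random tanh or sigmoid discriminator features, collapse to a single point is the only way an infinitely wide WGAN generator can be stationary without being optimal. A quantitative form of this statement holds at finite width, and a fixed skip connection removes the exception in both settings.

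These results describe the landscape. They do not show that training stays in a bounded region, and the threshold $N_0$ in Theorem 9 is not explicit. It is also open whether Theorem 4 holds for every analytic sigmoidal discriminator activation.

## References

Alon, I., Globerson, A., and Wiesel, A. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452, 2021.

Améndola, C. and Rodriguez, J. I. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

Arjovsky, M., Chintala, S., and Bottou, L. Wasserstein generative adversarial networks. *ICML*, 2017.

Balaji, Y., Sajedi, M., Kalibhat, N. M., Ding, M., Stöger, D., Soltanolkotabi, M., and Feizi, S. Understanding overparameterization in generative adversarial networks. arXiv:2104.05605, 2021.

Domingo-Enrich, C., Jelassi, S., Mensch, A., Rotskoff, G., and Bruna, J. A mean-field analysis of two-player zero-sum games. *NeurIPS*, 2020.

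Goodfellow, I., et al. Generative adversarial nets. *NeurIPS*, 2014.

Guillemin, V. and Pollack, A. *Differential Topology*. Prentice-Hall, 1974.

Hornik, K. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4:251–257, 1991.

Jetter, K., Stöckler, J., and Ward, J. D. Error estimates for scattered data interpolation on spheres. *Mathematics of Computation*, 68:733–747, 1999.

Kuehn, C. and Kuntz, S.-V. Analysis of the geometric structure of neural networks and neural ODEs via Morse functions. arXiv:2405.09351, 2024.

Lei, Q., Lee, J. D., Dimakis, A. G., and Daskalakis, C. SGD learns one-layer networks in WGANs. *ICML*, 2020.

Logarajah, T. J., Knoblauch, J., and Sharrock, L. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

Miller, C. Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, 68:79–94, 1994.

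No, A., Yoon, T., Kwon, S., and Ryu, E. K. WGAN with an infinitely wide generator has no spurious stationary points. *ICML*, 2021. arXiv:2102.07541.

Okuno, A. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

Wang, H. On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675, 2026.

## A Omitted proofs

### A.1 Proof of Lemma 3

We first show that three properties hold with probability $1$.

- (a) For each $\ell$, the conclusion of Lemma 2 holds for $v=A_\ell h^{\ell-1}$ and $b=b^\ell$.
- (b) For each $\ell$, every set of rows of $A_\ell$ is linearly independent or spans $\mathbb R^{n_{\ell-1}}$.
- (c) The map $h^{q-1}$ is injective.

Each failure event is a projection of a set described by finitely many equalities and non-equalities between continuous functions. It is therefore a countable union of compact sets, and in particular measurable. By (AD), it suffices to show that it is Lebesgue-null, and we may use Fubini's theorem to do so.

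Property (a) follows from Lemma 2 after fixing all parameters other than $b^\ell$. Property (b) holds whenever all square minors of the $A_\ell$ are nonzero.

For (c), let $\ell<q$, fix the earlier layers, and suppose that $h^{\ell-1}$ is injective. If $n_\ell\ge n_{\ell-1}$, almost every $A_\ell$ is injective. If $n_\ell\ge2n+1$, consider the triples $(A,x,y)$ with $x\ne y$ and $A(h^{\ell-1}(x)-h^{\ell-1}(y))=0$. The defining map is a submersion in $A$, so these triples form a manifold of codimension $n_\ell>2n$. Its projection to the space of matrices is null. In both cases $h^\ell$ is injective for almost every $A_\ell$, and (c) follows by induction.

Now assume (a) and (b). We prove the following claim by induction on $\ell\ge1$:

*For every nonzero $\eta\in\mathbb R^{n_\ell}$, the map $h^{\ell-1}$ takes at most $2^{n_1+\dots+n_\ell}$ values on each critical level of $\eta^\top h^\ell$.*

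Write $a_j^\top$ for the rows of $A_\ell$, put $v_j=a_j^\top h^{\ell-1}$, and let $I$ be the support of $\eta$. By (a), a critical level splits into at most $2^{n_\ell}$ nonempty classes on each of which all $v_j$ with $j\in I$ are constant. On one such class, the numbers $c_j=\eta_j\sigma'(v_j+b^\ell_j)$, $j\in I$, are nonzero constants. Put $\eta'=\sum_{j\in I}c_ja_j$.

If $\eta'=0$, the rows indexed by $I$ are dependent, so they span by (b). Then $h^{\ell-1}$ is constant on the class.

If $\eta'\ne0$, the function $\eta'^\top h^{\ell-1}=\sum_{j\in I}c_jv_j$ is constant on the class. At each point of the class, its gradient equals $\nabla(\eta^\top h^\ell)=0$. So the class lies in a critical level of $\eta'^\top h^{\ell-1}$. For $\ell=1$ this is impossible, because $\eta'^\top x$ has no critical point. For $\ell>1$, the induction hypothesis shows that $h^{\ell-2}$, and hence $h^{\ell-1}$, takes at most $2^{n_1+\dots+n_{\ell-1}}$ values on the class.

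Summing over the classes proves the claim. The case $\ell=q$ and property (c) give the lemma. ∎

### A.2 Proof of Proposition 5

The sigmoid equals $\frac12+\frac12\tanh(t/2)$, so we may assume $\sigma=\tanh$. Put $y=\mathbb E\Psi(X)\in(-1,1)^{N_d}$ and $G(x)=\|y-\Psi(x)\|^2$.

**Step 1. The infimum of $G$ is attained.** Choose a minimizing sequence $x_t$ along which every $a_j^\top x_t$ converges in $[-\infty,\infty]$. Let $I$ be the set of indices with a finite limit. The linear map $x\mapsto(a_j^\top x)_{j\in I}$ has closed range. After changing $x_t$ by $o(1)$, we may therefore assume that these coordinates equal their limits. For $j\notin I$ and large $t$, the number $\psi_j(x_t)$ lies between $y_j$ and its limit $\pm1$. Each term of $G(x_t)$ is then at most its limit, so $G(x_t)\le\inf G$. Call this minimizer $x_*$.

**Step 2. With probability $1$, $G(x_*)>0$.** Fix $(a_j,b_j)_{j\le n}$ with linearly independent $a_j$. At most one point $x$ satisfies $\psi_j(x)=y_j$ for all $j\le n$. Since $X$ is not constant, the vectors $a$ for which $a^\top X$ is almost surely constant form a proper subspace. Fix $a=a_{n+1}$ outside it. The function

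$$
b\longmapsto\mathbb E\tanh(a^\top X+b)-\tanh(a^\top x+b)
$$

is real-analytic, because tanh is bounded and holomorphic on a strip.

Suppose it vanished identically. Differentiating in $b$, we would find that the law of $-a^\top X$ and the point mass at $-a^\top x$ have the same convolution with $\operatorname{sech}^2$. The Fourier transform of $\operatorname{sech}^2$ has no real zeros, so the two laws would be equal, contrary to the choice of $a$. The function therefore has at most countably many zeros. By Fubini's theorem, $y\notin\Psi(\mathbb R^n)$ with probability $1$.

**Step 3. The constant $x_*$ is a spurious stationary point.** The constant features $\sigma_{\mathrm g}(\kappa_b)$ span $\mathbb R^n$, so $g_\theta\equiv x_*$ for some $\theta$. Since $\nabla G(x_*)=0$, equation (3) holds and $\theta$ is stationary. Moreover, $J(\theta)=G(x_*)/2>0$.

Since $Z$ has no atoms, there is a measurable map $T$ with $T(Z)\sim P_X$. By Lemma 1 and the Hahn–Banach theorem, generators are dense in $L^1(P_Z;\mathbb R^n)$. Approximating truncations of $T$, and using that $\Psi$ is bounded and Lipschitz, gives $\inf J=0$. ∎

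### A.3 Proof of Lemma 7

Let $\mathbb R_{\mathrm{an}}^{\mathbb R}$ be the ordered real field expanded by all power functions $y\mapsto y^a$ on $(0,\infty)$, $a\in\mathbb R$, and by the restrictions to $[-1,1]^N$ of all functions real-analytic near that cube. Miller (1994) proved that this structure is polynomially bounded: every function $(0,\infty)\to\mathbb R$ that is first-order definable in it is eventually bounded in absolute value by a power of its argument.

Use the coordinates $y=(e^{x_1},\dots,e^{x_n})$. Each entry of $h^1$ is a rational function of a product of real powers of the entries of $y$, so $h^1$ is a definable function of $y$. Because $\sigma'$ is a polynomial in $\sigma$, both $\Psi$ and $D\Psi$ are obtained from $h^1\in[-1,1]^{n_1}$ by maps that are real-analytic on $\mathbb R^{n_1}$. They are therefore definable functions of $y$ too.

For large $t$, let $\omega(t)$ be the minimum of

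$$
\max_i\|\nabla f_\eta(x^{(i)})\|+\max_i|f_\eta(x^{(i)})-f_\eta(x^{(0)})|
$$

over unit vectors $\eta$ and points $x^{(0)},\dots,x^{(M)}$ whose exponential coordinates satisfy

$$
y^{(i)}\in[1/t,t]^n,\qquad\|y^{(i)}-y^{(j)}\|\ge1/t\quad(i\ne j).
$$

The constraint set is compact, and no critical level contains $M+1$ points, so $\omega(t)>0$. The function $1/\omega$ is definable. Hence there are $\beta>0$ and $t_0\ge1$ such that $\omega(t)\ge t^{-\beta}$ for all $t\ge t_0$.

Given $K$, choose $x^{(0)}\in K$ at distance at least $\delta$ from another point of $K$. By connectedness, there are points $x^{(i)}\in K$ with $\|x^{(i)}-x^{(0)}\|=i\delta/M$ for $1\le i\le M$. These $M+1$ points are pairwise at distance at least $\delta/M$. Their exponential coordinates are pairwise at distance at least $e^{-R}\delta/M$. They are thus admissible for $t=t_0Me^R/\delta$, and the lemma follows with $c=(t_0M)^{-\beta}$. ∎

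### A.4 Proof of Lemma 8

Put $m=\lfloor\nu^{16}\rfloor$, $d=4m$, $\rho=m^{-2}$, and $Q=[-\rho,\rho]^p$. The letter $C$ denotes constants that depend only on $n$ and $k$ and may change from line to line.

We use two facts about the activation. First, Cauchy's estimates on the strip give $|\sigma_{\mathrm g}^{(j)}|\le C_0\,j!$ on $\mathbb R$. Second, $|\sigma_{\mathrm g}^{(j)}(0)|\ge2^{-j-1}$ for odd $j$, because the odd derivatives of tanh at $0$ are the signed tangent numbers, which are nonzero integers.

**Step 1. The sampled parameters control polynomials on $Q$.** Divide $Q$ into $(4pd^2)^p$ equal cubes of side $\rho/(2pd^2)$. The sampling density is bounded below on $[-1,1]^p$. Each cube therefore has probability at least $c\,m^{-4p}\ge cN_g^{-4/5}$, with $c>0$ independent of $N_g$. The probability that some cube contains no $\kappa_i$ is at most

$$
(4pd^2)^p\exp\big(-c(N_g-n)N_g^{-4/5}\big),
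$$

which is summable in $N_g$. So with probability $1$, every cube is occupied for all large $N_g$. The rest of the proof is deterministic.

Let $P$ be a polynomial of degree at most $d$, and let $\|P\|_Q$ be its maximum modulus on $Q$. Markov's polynomial inequality gives

$$
\|\partial_jP\|_Q\le(d^2/\rho)\|P\|_Q\qquad(1\le j\le p). \tag{5}
$$

Hence $P$ varies by at most $\frac12\|P\|_Q$ on each small cube, and

$$
\|P\|_Q\le2\max_{\kappa_i\in Q}|P(\kappa_i)|. \tag{6}
$$

**Step 2. The low-order moments of $u$ are small.** Let $u$ be as in the (Finite dual approximation property). In particular, $\|u\|\le1$ everywhere. Write $(w_l,b_l)$ for the rows of $\kappa$, and define

$$
W(\kappa)=\sum_{l=1}^n\mathbb E\big[u_l(Z)\,\sigma_{\mathrm g}(w_l^\top Z+b_l)\big].
$$

Let $P$ be the polynomial in $\kappa$ obtained by replacing $\sigma_{\mathrm g}$ with its Taylor polynomial of degree $d-1$ at $0$. The Lagrange remainder is at most $C_0|t|^d$ for every real $t$. Also, $\mathbb E(1+\|Z\|_1)^d\le(1+k\sqrt d)^d$. Therefore

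$$
\|W-P\|_Q\le nC_0\rho^d(1+k\sqrt d)^d\le C^mm^{-6m}.
$$

Since $W(\kappa_i)=0$ for all $i$, (6) gives $\|P\|_Q\le C^mm^{-6m}$. By (5), every partial derivative of $P$ at $0$ of order at most $m+1$ is bounded in modulus by $(16m^4)^{m+1}\|P\|_Q\le C^mm^{-2m}$.

Given a multi-index $\alpha$ with $|\alpha|\le m$, choose $\varepsilon\in\{0,1\}$ so that $|\alpha|+\varepsilon$ is odd. Then

$$
\partial_{w_l}^\alpha\partial_{b_l}^\varepsilon P(0)=\sigma_{\mathrm g}^{(|\alpha|+\varepsilon)}(0)\,\mathbb E[u_l(Z)Z^\alpha].
$$

It follows that $|\mathbb E[u_l(Z)Z^\alpha]|\le C^mm^{-2m}$.

**Step 3. The function $u$ is small in $L^2$.** Let $H_\alpha=\prod_i\mathrm{He}_{\alpha_i}(z_i)/\sqrt{\alpha_i!}$ be the orthonormal Hermite polynomials, and put $\hat u_\alpha=\mathbb E[u(Z)H_\alpha(Z)]\in\mathbb R^n$. The recurrence $\mathrm{He}_{j+1}(t)=t\,\mathrm{He}_j(t)-j\,\mathrm{He}_{j-1}(t)$ shows that the absolute values of the coefficients of $\mathrm{He}_j$ sum to at most $j!$. For $|\alpha|\le m$, the corresponding sum for $H_\alpha$ is at most $m^m$. By Step 2, for large $m$,

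$$
\sum_{|\alpha|\le m}\|\hat u_\alpha\|^2\le n(m+1)^kC^{m}m^{-2m}\le e^{-m}.
$$

Next, put $j=\lceil\nu^5\rceil$, which is at most $m/(2k)$ for large $\nu$. Gaussian integration by parts and Parseval's identity give, for each $i\le k$,

$$
\sum_\alpha\alpha_i(\alpha_i-1)\cdots(\alpha_i-j+1)\,\|\hat u_\alpha\|^2=\mathbb E\|\partial_{z_i}^ju(Z)\|^2\le j^{2j}\nu^{4j}.
$$

If $|\alpha|>m$, then $\alpha_i>m/k$ for some $i$, and each of the $j$ factors for that $i$ is at least $m/(2k)$. Since $j^2\nu^4/m=O(\nu^{-2})$, we get

$$
\sum_{|\alpha|>m}\|\hat u_\alpha\|^2\le k\Big(\frac{2kj^2\nu^4}{m}\Big)^j\le ke^{-\nu^5}.
$$

Thus $\mathbb E\|u(Z)\|^2\le(k+1)e^{-\nu^5}$.

**Step 4. The function $u$ is small pointwise.** Suppose that $\|u(z)\|>e^{-\nu^4}$ at some $z$ with $\|z\|\le\nu^2$. The map $u$ is $\sqrt k\,\nu^2$-Lipschitz, so $\|u\|\ge e^{-\nu^4}/2$ on the ball of radius $e^{-\nu^4}/(2\sqrt k\,\nu^2)$ around $z$. The volume of this ball and the Gaussian density on it are both at least $e^{-C\nu^4}$. Hence $\mathbb E\|u(Z)\|^2\ge e^{-C\nu^4}$, which contradicts Step 3 for large $\nu$. None of the thresholds on $\nu$ depends on $u$. ∎

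### A.5 Proof of Proposition 10

We may again assume $\sigma=\tanh$, and we work on the event of Lemma 3.

**Step 1. Some discriminator has a strict local maximum.** With probability $1$, the vectors $a_1,\dots,a_{n+1}$ span $\mathbb R^n$, and there are nonzero numbers $c_1,\dots,c_{n+1}$ with

$$
\sum_jc_ja_j=0,\qquad\sum_jc_jb_j=n+1.
$$

The map $x\mapsto(a_j^\top x+b_j)_{j\le n+1}$ has as its range the hyperplane $\{v:\sum_jc_jv_j=n+1\}$. So there is $x_0$ with $a_j^\top x_0+b_j=1/c_j$ for all $j\le n+1$. Set $\eta_j=c_j/\sigma'(1/c_j)$ for $j\le n+1$, and $\eta_j=0$ otherwise. Then $\nabla f_\eta(x_0)=0$ and

$$
\nabla^2f_\eta(x_0)=-2\sum_{j\le n+1}c_j\tanh(1/c_j)\,a_ja_j^\top\prec0.
$$

Let $\theta^0$ represent the constant $x_0$ using only the first $n$ features, and put $C=\|\theta^0\|_1+1$.

**Step 2. The feature means are singular at a nonconstant generator.** Let $V$ be the span of the $N_g$ generator features. Almost surely, $V$ contains nonconstant maps. For $g\in V$, put $F(g)=\mathbb E\Psi(g(Z))$. Let $B_0$ be the closed ball of radius $\rho$ around $x_0$, and let $U=\{g\in V:g(\mathbb R^k)\subset B_0\}$. This is a compact neighborhood of the constant $x_0$ in $V$.

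Choose $\rho$ so small that $x_0$ is the unique maximizer of $f_\eta$ on $B_0$, and that every $g\in U$ has a parameter with $\|\theta\|_1\le C$. Then

$$
\eta^\top F(g)<\eta^\top\Psi(x_0)\qquad\text{for all }g\in U\setminus\{x_0\}. \tag{7}
$$

In particular, some open ball $B\subset\mathbb R^{N_d}$ centered at $\Psi(x_0)$ misses the compact set $F(\partial U)$.

Let $\Gamma=\Psi(B_0)$. This is a compact Lipschitz image of an $n$-dimensional ball, and $n+1<N_d$. The union of the rays from any given point through $\Gamma$ is therefore a null set. So any two points of $B\setminus\Gamma$ are joined within it by two segments, and $B\setminus\Gamma$ is connected and dense in $B$.

Suppose that $DF(g)$ is surjective at every nonconstant $g\in U$, and consider $F(U)\cap(B\setminus\Gamma)$. This set is closed in $B\setminus\Gamma$ by compactness. It is open, because its preimages are nonconstant interior points of $U$. It is nonempty, because $F$ is an open map near any nonconstant $g$ close to $x_0$. Hence $F(U)\supset B\setminus\Gamma$, which contradicts (7). So there are a nonconstant $g\in U$ and a vector $\xi\ne0$ with $\xi^\top DF(g)=0$.

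**Step 3. Choice of the target.** We claim that $F(g)$ is an interior point of the convex hull of $\Psi(\mathbb R^n)$. Otherwise, separation gives $\eta'\ne0$ with $f_{\eta'}(x)\le\mathbb Ef_{\eta'}(g(Z))$ for all $x$. The range of $g$ then consists of global maximizers of $f_{\eta'}$. It is finite by Lemma 3, which is impossible for a nonconstant continuous map on $\mathbb R^k$.

For small $\varepsilon>0$, there is therefore a target with $\mathbb E\Psi(X)=F(g)+\varepsilon\xi$. For this target, the residual at $g$ is $\varepsilon\xi\ne0$, and the derivative of $J$ at $g$ is $-\varepsilon\,\xi^\top DF(g)=0$. ∎
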